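\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{On the Margin of Deep Networks\\ Trained with the Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, training with the hinge loss can end in finite time, while training with the cross-entropy never does. We ask how much margin is lost by stopping. For ReLU networks with $N$ layers in the independent mode setting of Tachet des Combes et al., we compute the classifier at which gradient flow stops when the initialization is small. We prove that it keeps at least a fraction $1/(2\sqrt N)$ of the maximum margin of each class, whatever the number, dimension, norms and frequencies of the points, and that this constant is optimal at every depth. With one hidden layer, independent modes need not be assumed, and the final margin is within a factor $2\sqrt2$ of that of the best network of any width. For deep linear networks on arbitrary separable data, the optimal fraction is $1/(N+1)$. Margin is lost because deep networks remember how frequent each point was: on orthogonal data, increasing the depth moves the classifier from the maximum margin solution to the class mean, and never improves its margin.
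\end{abstract}

\section{Introduction}

A network that can fit its training set can usually do so in many ways, and the loss takes part in choosing among them. For the cross-entropy, that choice is understood in several models. The weights diverge, and their direction slowly approaches a classifier of maximum margin \citep{soudry,ji20,phuong}.

The hinge loss behaves differently. \citet{tachet} solved the dynamics of a ReLU network under both losses, with one point per class, and found that the hinge loss finishes in finite time. They also observed that depth speeds up learning, and that frequent features are learnt at the expense of rare ones. With one point per class, speed costs nothing, since there is only one direction to learn. With several points, each of them stops contributing to the gradient once it is fitted, and the final classifier depends on the whole trajectory. Any network with zero loss is stationary, so stationarity says nothing about its margin.

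In this work, we follow the trajectory to its end. Sections~\ref{sec:dyn}, \ref{sec:price} and \ref{sec:freq} answer the following questions in turn:

\begin{center}
\textit{At which classifier does the hinge loss stop?}\\
\textit{How much margin does it pay for stopping, and how does that depend on depth?}\\
\textit{What trace do the frequencies of the points leave on the result?}
\end{center}

\noindent\textbf{Learning dynamics} From a vanishing initialization, the weights of each class follow a polygonal line with at most one edge per point. Its endpoint gives the final classifier. It depends on the depth, but not on the widths or on the direction of the initialization.

\medskip\noindent\textbf{The price of stopping} We call \emph{price} the ratio of the maximum margin to the margin reached. Its worst case value at depth $N$ is exactly $2\sqrt N$. The upper bound has an explicit form that holds at every initialization scale.

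\medskip\noindent\textbf{Frequencies} On orthogonal data, the price is $1$ for a single layer and is nondecreasing in the depth, with worst case $\sqrt N$. At infinite depth, the classifier is the frequency-weighted class mean.

\medskip\noindent\textbf{Arbitrary separable data} For linear networks, we remove the assumption on the angles between points. The worst case price becomes exactly $N+1$, and is approached in the plane.

\section{Setup and notations}\label{sec:setup}

The dataset consists of nonzero points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i=\pm1$ and frequencies $p_i>0$. The index sets of the two classes are $D_+$ and $D_-$. Multiplying all frequencies by a constant only rescales time, and rational frequencies amount to repeating points. The network has $N\ge2$ layers of arbitrary widths:
\[
f(x)=W_N\,\phi(W_{N-1}\cdots\phi(W_1x)),\qquad L=\sum_i p_i\,(1-y_if(x_i))_+ .
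\]
Here $\phi$ is the ReLU, or the identity for a \emph{linear network}. We write $\Theta=(W_1,\dots,W_N)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

All layers are trained. A \emph{hinge flow} is a locally Lipschitz curve such that, for almost every $t\ge0$,
\begin{equation}\label{eq:flow}
\dot\Theta=\sum_i q_i\,y_i\nabla f(x_i),\qquad q_i\in[0,p_i],\qquad
q_i=\begin{cases}p_i&\text{if } y_if(x_i)<1,\\ 0&\text{if } y_if(x_i)>1.\end{cases}
\end{equation}
The gradient is computed by backpropagation, with any slope in $[0,1]$ at the kink of a ReLU, all choices being measurable in $t$. This includes the Clarke subgradient flows of $L$, which exist for all time because $\frac{d}{dt}\|\Theta\|^2=2N\sum_iq_iy_if(x_i)\le2N\sum_ip_i$. A Lipschitz function has zero derivative almost everywhere on each of its level sets, so the chain rule holds for any choice of slopes and gives $\dot L=-\|\dot\Theta\|^2$. If $L$ reaches $0$, the flow is therefore constant from then on, and we say that it \emph{stops}.

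We use the following versions of the assumptions of \citet{tachet}. For the last two, each hidden layer is split into two nonempty groups of neurons, one per class.

\begin{itemize}
\item[(H1)] Both classes are nonempty, $x_i^Tx_j>0$ if $y_i=y_j$, and $x_i^Tx_j\le0$ otherwise.
\item[(H2)] At $t=0$, each neuron of the first layer has a positive preactivation on the points of its class and a negative one on the other points.
\item[(H3)] At $t=0$, weights between hidden layers are positive within a group and negative across groups. Each output weight has the sign of its group.
\end{itemize}
Assumption (H3) replaces the diagonal matrices of their Appendix B by full ones.

A \emph{family} is a finite collection $(x_i,p_i)$ for which some vector $w$ satisfies $w^Tx_i\ge1$ for all $i$. We let $w^*$ be the shortest such vector. The margin of $w$ is $\gamma(w)=\min_iw^Tx_i/\|w\|$, its maximum is $\gamma^*=1/\|w^*\|$, and the \emph{price} of $w$ is $\gamma^*/\gamma(w)$. A family is \emph{nonnegative} if $x_i^Tx_j\ge0$ for all $i,j$, as is each class under (H1). Within a family, we write
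\[
g=\sum_iq_ix_i,\qquad Q=\sum_iq_i,\qquad m=\sum_ip_ix_i .
\]
We will often use that $g^Tw^*\ge Q$, and that $Q\ge\min_ip_i$ until all the points are fitted.

\section{Learning dynamics for the hinge loss}\label{sec:dyn}

\subsection{Independent modes}

We first adapt Lemma 3.1 of \citet{tachet} to our architecture.

\begin{lemma}\label{lem:modes}
Under (H1-3), the inequalities in (H2-3) hold at all times. Weights across groups are constant, and the other entries of $W_2,\dots,W_N$ are nondecreasing in absolute value. After changing the sign of the output weights of group $-$, each group is a linear network following a hinge flow on its own class, with all labels equal to $1$.
\end{lemma}

\begin{proof}
While the inequalities hold, a point activates exactly the neurons of its group in every layer. Its gradient is thus that of the corresponding linear network. All activations and backpropagated signals in that network are positive. Its entries in layers $2$ to $N$ therefore do not decrease, and each row of its first layer moves by a nonnegative combination of the points of its class. By (H1), none of the inequalities gets closer to failing.
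\end{proof}

\subsection{The limiting path}

Fix a family and $N\ge1$, and let
\[
F(\theta)=\|\theta\|^{N-1}\theta,\qquad u_i(\theta)=F(\theta)^Tx_i\qquad(\theta\in\mathbb R^d).
\]
The \emph{output} $u_i(\theta)$ is that of a chain of single neurons whose first layer is $\theta$ and whose other weights equal $\|\theta\|$. A \emph{path of depth $N$} is a Lipschitz curve $\theta(\tau)$, defined on an interval starting at $0$, such that $\theta(0)=0$ and $\theta'=g$, where the $q_i$ obey the rule in (\ref{eq:flow}) with $u_i(\theta)$ in place of $y_if(x_i)$.

This is a continuous version of the $\ell$-margitron of \citet{margitron}, with exponent $N$. The bound below is obtained by their argument.

\begin{lemma}\label{lem:path}
Along any path, $\|F(\theta)\|\le(N+1)\|w^*\|$. All outputs are at least $1$ after a bounded time, and the path is constant from the first such time on.
\end{lemma}

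\begin{proof}
Since $q_i$ vanishes when $u_i>1$,
\begin{equation}\label{eq:margitron}
\frac{d}{d\tau}\frac{\|\theta\|^{N+1}}{N+1}=\sum_iq_iu_i\le Q\le\frac{d}{d\tau}\,\theta^Tw^* .
\end{equation}
Integrating gives $\|\theta\|^{N+1}\le(N+1)\|\theta\|\|w^*\|$, which is the bound. As $\theta$ is bounded, $Q\ge\min_ip_i$ can only hold for a bounded time. Finally, the loss $\sum_ip_i(1-u_i)_+$ has derivative $-g^TDF(\theta)g$, and $DF(\theta)$ is positive definite for $\theta\neq0$. Hence $g=0$ almost everywhere once the loss is zero.
\end{proof}

We call the final value $w$ of $F(\theta)$ the \emph{endpoint} of the path. Its smallest output is exactly $1$, so its price is $\|w\|/\|w^*\|$.

\begin{lemma}\label{lem:polygon}
A nonnegative family has a unique path of depth $N$ on $[0,\infty)$. With $\tau_i$ the first time at which $u_i=1$, it is
\begin{equation}\label{eq:polygon}
\theta(\tau)=\sum_ip_i\min(\tau,\tau_i)\,x_i .
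\end{equation}
\end{lemma}

\begin{proof}
Both $\theta$ and $\theta'$ are nonnegative combinations of the points, so $\|\theta\|$ is nondecreasing and $\frac{d}{d\tau}u_i\ge\|\theta\|^{N-1}q_i\|x_i\|^2$. Thus $u_i$ is nondecreasing, and $q_i=0$ almost everywhere on $\{u_i=1\}$. It follows that $q_i=p_i$ before $\tau_i$ and $q_i=0$ after. This determines the path edge by edge, and the curve so constructed is a path.
\end{proof}

We denote its endpoint by $w^{(N)}$. To compute it, move along the weighted sum of the points that are not yet fitted, and drop each point when its output reaches $1$.

\subsection{Where training stops}

With one hidden layer, (H2-3) can be replaced by a much weaker condition. Let $v_j^T$ be the rows of $W_1$, $z_j$ the entries of $W_2$, and $G(v)=\sum_ip_iy_i(v^Tx_i)_+$.
\begin{itemize}
\item[(H2$'$)] At $t=0$, some neuron has $z_j>0$ and $G(v_j)>0$, and some neuron has $z_j<0$ and $G(v_j)<0$.
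\end{itemize}
Under (H1), $G(x_i)$ has the sign of $y_i$, so each of the two conditions defines a nonempty open set. For $h$ independent and identically distributed Gaussian neurons, (H2$'$) thus holds with probability at least $1-2(1-\pi)^h$, where $\pi>0$ depends only on the data and the Gaussian law.

\begin{theorem}\label{thm:stop}
Assume (H1). Let $\Theta_0$ satisfy either (H2-3), or $N=2$ and (H2$'$). For small enough $\eps>0$, every hinge flow started at $\eps\Theta_0$ stops. As $\eps\to0$, its final state satisfies, for all $x\in\mathbb R^d$,
\[
f(x)\to(w_+^Tx)_+-(w_-^Tx)_+,\qquad \|\Theta\|^2\to N\big(\|w_+\|^{2/N}+\|w_-\|^{2/N}\big),
\]
where $w_\pm$ is the endpoint $w^{(N)}$ of the class $D_\pm$.
\end{theorem}

The proof is in Appendix~\ref{app:A} under (H2-3), and in Appendix~\ref{app:B} under (H2$'$).

\medskip\noindent\textbf{Interpretation} In their Appendix C.2, \citet{tachet} treat a class with several points by letting the weights move along the sum of those points. This describes the first edge of (\ref{eq:polygon}), up to the time at which one point is fitted. The later edges give the rest of training.

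\section{The price of stopping}\label{sec:price}

Lemma~\ref{lem:path} bounds the price by $N+1$. Under (H1), the right order is $\sqrt N$. We prove this directly on the network, at any initialization scale.

\begin{theorem}\label{thm:upper}
Assume (H1-3) and let $\eps=\|\Theta(0)\|$. Every hinge flow stops. For each class, the linear map $x\mapsto w^Tx$ computed by its group satisfies at all times
\[
\|w\|^{2/N}\le\big(2\sqrt N\,\|w^*\|\big)^{2/N}+2\eps^2 .
\]
In particular, the final margin of that class is at least $\big((2\sqrt N/\gamma^*)^{2/N}+2\eps^2\big)^{-N/2}$.
\end{theorem}

\begin{proof}
Let $W_1,\dots,W_N$ now denote the matrices of the linear network given by Lemma~\ref{lem:modes}, and $\eps_\ell=\|W_\ell(0)\|$. Put $a_N=1$ and $a_{\ell-1}=W_\ell^Ta_\ell$, so that $w=a_0$ and
\begin{equation}\label{eq:layers}
\dot W_\ell=a_\ell\,(W_{\ell-1}\cdots W_1g)^T .
\end{equation}
Two standard consequences of (\ref{eq:layers}) \citep{arora,du} are that $W_\ell W_\ell^T-W_{\ell+1}^TW_{\ell+1}$ is constant, and that
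\[
\|W_\ell\|^2=\eps_\ell^2+s,\qquad\text{where }s(t)=2\int_0^tw^Tg .
\]
Since $w^Tx_i>0$ for all $i$, and $w^Tx_i\le1$ whenever $q_i>0$, we have $0\le\dot s\le2Q$.

\emph{The first layer is a perceptron.} Let $v(t)=\int_0^t\|a_1\|^2g$ and $B(t)=\int_0^t\|a_1\|^2Q$. The vector $v$ is the part of $w$ due to updates of $W_1$, in the sense that $\dot w=\dot v+W_1^T\dot a_1$. By Lemma~\ref{lem:modes}, $\dot a_1$ and $W_1x_i$ have nonnegative entries. Hence $v^Tx_i\le w^Tx_i$ at all times, and $q_i>0$ implies $v^Tx_i\le1$. This gives $\frac{d}{dt}\|v\|^2\le2\dot B$, so that $B\le v^Tw^*\le\sqrt{2B}\,\|w^*\|$ and
\begin{equation}\label{eq:budget}
B\le2\|w^*\|^2 .
\end{equation}
Until the class is fitted, $\dot B\ge\|a_1(0)\|^2\min_ip_i$. The flow therefore stops.

\emph{The other layers amplify it.} For $2\le\ell\le N$, let $\lambda_\ell=\|a_{\ell-1}\|^2/\|a_\ell\|^2$. Then $\lambda_N=\|W_N\|^2\ge s$. For $\ell<N$, the conservation law and the identity $a_{\ell+1}^TW_{\ell+1}a_\ell=\|a_\ell\|^2$ give
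\[
\|a_{\ell-1}\|^2\ge\|W_{\ell+1}a_\ell\|^2-\eps_{\ell+1}^2\|a_\ell\|^2\ge\frac{\|a_\ell\|^4}{\|a_{\ell+1}\|^2}-\eps_{\ell+1}^2\|a_\ell\|^2 ,
\]
that is, $\lambda_\ell\ge\lambda_{\ell+1}-\eps_{\ell+1}^2$. Every $\lambda_\ell$ is thus at least $s-\eps^2$, and $\|a_1\|^2=\lambda_2\cdots\lambda_N\ge(s-\eps^2)_+^{N-1}$. Together with (\ref{eq:budget}),
\[
\frac{(s-\eps^2)_+^N}{N}\le\int_0^t\|a_1\|^2\,\dot s\le2B\le4\|w^*\|^2 .
\]
We conclude with $\|w\|^{2/N}\le\max_\ell\|W_\ell\|^2\le s+\eps^2$.
\end{proof}

The norm bound only uses that $q_i\ge0$ and that $q_i$ vanishes above the threshold. It thus also covers the squared hinge loss, and sampling rates that vary arbitrarily in time. Even for the plain hinge loss with fixed frequencies, the constant cannot be improved.

\begin{theorem}\label{thm:sharp}
For every $N\ge1$, the supremum of the price of $w^{(N)}$ over nonnegative families is $2\sqrt N$. It is approached by families of unit vectors with positive inner products and rational frequencies.
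\end{theorem}

\begin{proof}
For the upper bound, we repeat the previous argument on the path, with $v=\int\|\theta\|^{N-1}g$ and $B=\int\|\theta\|^{N-1}Q$. As $\|\theta\|$ and $\theta^Tx_i$ are nondecreasing, $v^Tx_i\le u_i(\theta)$, and (\ref{eq:budget}) follows as before. Moreover $\frac{d}{d\tau}\|\theta\|^{2N}=2N\|\theta\|^{N-1}\sum_iq_iu_i\le2NB'$, so $\|w^{(N)}\|^2\le4N\|w^*\|^2$.

\emph{The dataset.} Fix $r\in[0,1)$ and let $e_1,\dots,e_n$ be orthonormal. Define
\[
x_1=e_1,\qquad x_k=r\,x_{k-1}+\sqrt{1-r^2}\,e_k,\qquad p_k=\kappa^k ,
\]
with $\kappa$ a small positive rational. Then $x_k^Tx_l=r^{|k-l|}$. By induction on $k$, the vector $e_1+\sqrt{(1-r)/(1+r)}\,(e_2+\dots+e_n)$ has inner product $1$ with every $x_k$. Hence
\begin{equation}\label{eq:wstar}
\|w^*\|^2\le1+(n-1)\frac{1-r}{1+r}.
\end{equation}

\emph{The points are learnt one at a time.} Let $\theta_0=0$ and $\theta_k=\theta_{k-1}+c_kx_k$, where $c_k>0$ is defined by $u_k(\theta_k)=1$. It exists and is unique: $u_k(\theta_{k-1}+cx_k)$ increases strictly to infinity with $c\ge0$, and its value at $c=0$ is $0$ for $k=1$ and $r\,u_{k-1}(\theta_{k-1})=r$ for $k\ge2$.

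We claim that $p_k\tau_k\to c_k$ as $\kappa\to0$. Suppose this holds for all indices below $k$, fix $c>0$, and consider (\ref{eq:polygon}) at time $c/p_k$. The coefficient of $x_l$ tends to $c_l$ for $l<k$, and is at most $\kappa c$ for $l>k$. The output $u_k$ at that time is therefore
\[
u_k\big(\theta_{k-1}+\min(c,p_k\tau_k)\,x_k\big)+o(1).
\]
If $c<c_k$, this is below $1$ for small $\kappa$, so $p_k\tau_k>c$. If $c>c_k$ and $p_k\tau_k\ge c$, it exceeds $1$ for small $\kappa$ at a time no later than $\tau_k$, which is impossible. This proves the claim, and $w^{(N)}\to F(\theta_n)$.

\emph{The final norm.} Let $\rho_k=\|\theta_k\|$, $b_0=0$ and $b_k=\theta_k^Tx_k=\rho_k^{1-N}$. Step $k$ changes only the component along the unit vector $x_k$, from $rb_{k-1}$ to $b_k$. Thus $\rho_k^2-\rho_{k-1}^2=b_k^2-r^2b_{k-1}^2$, and
\[
\rho_k^2=b_k^2+S_k,\qquad S_k=(1-r^2)\sum_{l<k}\rho_l^{2-2N},
\]
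the sum starting at $l=1$. These sequences do not depend on $n$. The increasing sequence $\rho_k$ tends to infinity, since otherwise $S_k$ would diverge. Hence $b_k^2/\rho_k^2=\rho_k^{-2N}\to0$, $S_k\sim\rho_k^2$ and $S_{k+1}-S_k\sim(1-r^2)S_k^{1-N}$. It follows that $S_{k+1}^N-S_k^N\to N(1-r^2)$, and
\[
\|F(\theta_n)\|^2=\rho_n^{2N}\sim N(1-r^2)\,n .
\]
Comparing with (\ref{eq:wstar}), the price exceeds any number below $(1+r)\sqrt N$ if we take $n$ large and then $\kappa$ small. It remains to let $r\to1$.
\end{proof}

Giving the label $1$ to these points and $-1$ to their opposites yields a dataset satisfying (H1) when $r>0$. By Theorem~\ref{thm:stop}, its price is paid at all widths and from every $\Theta_0$ allowed there.

With one hidden layer, we can also compare the trained network with all other networks. Let $\Gamma(\Theta)=\min_iy_if(x_i)/\|\Theta\|^2$, and let $\Gamma^*$ be its supremum over ReLU networks with one hidden layer of any width.

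\begin{corollary}\label{cor:global}
Assume (H1), $N=2$ and (H2$'$). As $\eps\to0$, the final value of $\Gamma$ tends to a limit that is at least $\Gamma^*/(2\sqrt2)$. No constant smaller than $2\sqrt2$ works for all datasets satisfying (H1).
\end{corollary}

\begin{proof}
The optimality conditions of the class $D_+$ give $w_+^*=\sum_{i\in D_+}c_ix_i$ with $c_i\ge0$ and $\sum_ic_i=\|w^*_+\|^2$. By (H1), every partial sum of this expansion has norm at most $\|w_+^*\|$, so $\sum_ic_i(v^Tx_i)_+\le\|v\|\|w_+^*\|$ for all $v$. A network with zero loss thus satisfies
\[
\|w_+^*\|^2\le\sum_{i\in D_+}c_if(x_i)\le\|w_+^*\|\sum_{j:z_j>0}z_j\|v_j\| .
\]
The same holds for $D_-$, so $\|\Theta\|^2\ge2\sum_j|z_j|\|v_j\|\ge2(\|w_+^*\|+\|w_-^*\|)$. Two neurons directed along $w_+^*$ and $w_-^*$ achieve equality, as each is inactive on the other class. By Theorem~\ref{thm:stop},
\[
\frac{\Gamma^*}{\Gamma}\to\frac{\|w_+\|+\|w_-\|}{\|w_+^*\|+\|w_-^*\|},
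\]
and Theorem~\ref{thm:sharp} gives both claims.
\end{proof}

\section{On the role of frequencies}\label{sec:freq}

The vector $w^*$ does not depend on the frequencies, whereas $w^{(N)}$ does. The examples above use very uneven ones. We now fix the dataset and let the depth vary.

\begin{theorem}\label{thm:freq}
(a) For every nonnegative family, $w^{(N)}\to m/\min_im^Tx_i$ as $N\to\infty$.

(b) For every family of pairwise orthogonal points, the price of $w^{(N)}$ equals $1$ for $N=1$ and is nondecreasing in $N$. Its supremum over such families is $\sqrt N$.
\end{theorem}

\begin{proof}
(a) Fix $0<\tau<1/\|m\|$. For large $N$, all outputs at $\tau m$ are below $1$, so the first edge of the path passes through $\tau m$. The final point is $\theta=\tau m+\xi$, where $\xi$ is a nonnegative combination of the points. In particular $\|\xi\|^2\le\|\theta\|^2-\tau^2\|m\|^2$. One of its outputs equals $1$, so $\|\theta\|^{N-1}\le1/(\tau\min_im^Tx_i)$ and $\limsup_N\|\theta\|\le1$. Letting $\tau\to1/\|m\|$ shows that $\theta\to m/\|m\|$. We conclude with $w^{(N)}=\theta/\min_i\theta^Tx_i$.

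(b) Let $\alpha_i=\theta^Tx_i/\|x_i\|$, which is constant after $\tau_i$. Since $\|\theta\|$ is nondecreasing,
\[
\|w^{(N)}\|^2=N\sum_i\int_0^{\tau_i}\|\theta\|^{2N-2}\,(\alpha_i^2)'\le N\sum_i\frac{u_i(\theta(\tau_i))^2}{\|x_i\|^2}=N\sum_i\frac1{\|x_i\|^2}=N\|w^*\|^2 .
\]
This gives the upper bound and the case $N=1$. The case $r=0$ in the proof of Theorem~\ref{thm:sharp} shows that the bound is sharp.

For monotonicity, sort the points by decreasing $p_i\|x_i\|^2$. They are fitted in that order at every depth. Write $\|F(\theta(\tau_k))\|^2=U_k+T_k$, where $U_k$ comes from the first $k$ points. Then $U_1=\|x_1\|^{-2}$ and $T_k=\sum_{i>k}p_i^2\|x_i\|^2/(p_k\|x_k\|^2)^2$ do not depend on $N$. The first $k$ components of $\theta$ are frozen after $\tau_k$. Hence $U_{k+1}=V+\|x_{k+1}\|^{-2}$, where $V$ solves
\[
\log\frac{V}{U_k}-\Big(1-\frac1N\Big)\log\frac{V+\|x_{k+1}\|^{-2}+T_{k+1}}{U_k+T_k}=0 .
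\]
The left side is strictly increasing in $V$ and decreasing in $U_k$. At the solution, the second logarithm is nonnegative because $\|\theta\|$ is nondecreasing. Raising $N$ and then $U_k$ therefore makes the left side nonpositive, and cannot decrease the solution $V$. By induction on $k$, $U_n=\|w^{(N)}\|^2$ is nondecreasing in $N$.
\end{proof}

\noindent\textbf{Interpretation} A frequent point is fitted early, when the upper layers are small, and so needs a large weight in the first layer. Rare points then make the upper layers grow. This multiplies the output of the frequent point, and the hinge loss never pushes it back down. The final classifier overweights what is frequent, as in the gradient starvation of \citet{tachet}, although here the rare points receive all the gradient they need. The effect does not require extreme frequencies. For two orthonormal points, one ten times more frequent than the other, the endpoint goes from $(1,1)$ at depth one to $(10,1)$ at infinite depth.

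\section{Relaxing Assumption (H1)}\label{sec:linear}

We now consider a linear network $f(x)=w^Tx$ on any dataset separable by a hyperplane through the origin. Replacing $x_i$ by $y_ix_i$ turns the dataset into a single family, whose inner products may be negative. A fitted point can then lose its margin, and the proof of Theorem~\ref{thm:upper} breaks down. So does its conclusion.

\begin{theorem}\label{thm:linear}
Fix $N\ge2$, the widths of a linear network, and $\delta>0$.

(a) For every family, there is $\eps>0$ such that every hinge flow with $\|\Theta(0)\|\le\eps$ that stops has a final price of at most $N+1+\delta$.

(b) There are a family in $\mathbb R^2$ and $\eps>0$ such that every such flow has a final price of at least $N+1-\delta$.

(c) A hinge flow stops whenever its loss is, at some time, below the loss $\sum_ip_i$ of the zero network.
\end{theorem}

For a centered Gaussian $\Theta_0$, with probability $1/2$ the condition in (c) already holds at $\eps\Theta_0$ for all small $\eps$, since the loss there is $\sum_ip_i-w^Tm$.

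\begin{proof}
(c) From that time on, $\|w\|$ is bounded below. While $L>0$, we also have $\|g\|\ge\gamma^*\min_ip_i$. By (\ref{eq:layers}), $\|\dot W_1\|=\|a_1\|\|g\|\ge\|w\|\|g\|/\|W_1\|$, and $\|W_1\|^2=O(1+t)$. Thus $\dot L\le-c/(1+t)$ for some $c>0$, which cannot last forever.

(a) By Lemma~\ref{lem:linear} of the Appendix, as $\eps\to0$ the final vectors remain bounded and can only accumulate at endpoints of paths. Lemma~\ref{lem:path} gives the claim.

(b) For the same reason, it suffices to find families on which all endpoints have a price tending to $N+1$. For an integer $M>4(N+1)$, take
\[
x_i=\Big(1,\;M-\frac iM\Big),\qquad p_i=2^{-i},\qquad 0\le i\le2M^2 .
\]
The family contains $(1,0)$, so $w^*=(1,0)$. Consider a path and write $\theta=(\alpha,\beta)$, so that $\alpha'=Q$. We show that (\ref{eq:margitron}) is nearly an equality.

The path first moves along $m$, which is proportional to $(1,b)$ with $M-1/M\le b\le M$. The largest output is $u_0$, and this first phase ends when $u_0=1$. At that time $\|\theta\|^N=\sqrt{1+b^2}/(1+Mb)\le1$, so $\alpha\le1/b\le2/M$.

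From then until the end, $\beta\ge0$ and $u_0\ge1$. Indeed, as long as $\beta\ge0$, $u_0$ is the largest output. Whenever it is below $1$, we have $\theta'=m$ and $u_0$ increases, because $\theta$, $m$ and $x_0$ have nonnegative coordinates. So $u_0$ cannot fall below $1$. If $\beta$ reaches $0$, all outputs equal $u_0$ and the path has ended.

During this second phase, let $j\ge1$ be the first index with $u_j<1$. By Lemma~\ref{lem:path}, consecutive outputs differ by at most $(N+1)/M$. Therefore
\[
\sum_iq_i(1-u_i)\le\frac{N+1}{M}\sum_{i\ge j}2^{-i}(i-j+1)\le\frac{4(N+1)}{M}\,2^{-j}\le\frac{4(N+1)}{M}\,Q .
\]
Integrating the equality in (\ref{eq:margitron}) over the second phase, the final point satisfies
\[
\frac{\|\theta\|^{N+1}}{N+1}\ge\Big(1-\frac{4(N+1)}M\Big)\Big(\alpha-\frac2M\Big).
\]
It fits the points $(1,\pm M)$ and $(1,0)$, so $|\beta|\le\alpha/M$ and $\|\theta\|\ge1$. Dividing by $\|\theta\|$, its price is
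\[
\|\theta\|^N\ge(N+1)\Big(1-\frac{4(N+1)}M\Big)\Big(\frac1{\sqrt{1+M^{-2}}}-\frac2M\Big),
\]
and the right side tends to $N+1$ as $M\to\infty$.
\end{proof}

\section{Related work}

For losses with an exponential tail, convergence to the maximum margin was proved by \citet{soudry} for linear models and by \citet{ji19,ji20} for deep linear networks. \citet{phuong} proved it class by class for ReLU networks with one hidden layer under (H1), which they call orthogonal separability, and \citet{min} quantified the early alignment of the neurons. In our terms, the price is $1$ in those works. Our Appendix~\ref{app:B} relies, like the last two, on the monotone evolution of activations under (H1).

Our upper bounds descend from the perceptron argument of \citet{novikoff}. For a single layer, the guarantee of half the maximum margin is classical \citep{krauth}. \citet{margitron} let the threshold of the perceptron scale as $\|\theta\|^{1-\epsilon}$ and obtain a guaranteed fraction tending to $1/(1+\epsilon)$. Their aim is to improve the margin by choosing $\epsilon<1$, and we find that a deep network implicitly chooses $\epsilon=N$. The inequality behind the constant $N+1$ is thus theirs. To our knowledge, its link with depth, its sharpness at every depth, and the constants $2\sqrt N$ and $\sqrt N$ are new.

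For networks trained with the hinge loss, the closest result we know is that of \citet{karhadkar}, who build on \citet{brutzkus}. They prove approximate margin maximization for gradient descent on any linearly separable dataset, with one hidden layer of leaky ReLUs and a frozen output layer. Their factor contains an unspecified constant and diverges as the activation approaches the ReLU, and they ask about deeper architectures. We train all layers and obtain the exact factor at each depth, in continuous time and, for ReLU networks, under (H1). \citet{pellegrini} solve the hinge dynamics of a wide shallow network on spherically symmetric data, where symmetry fixes the direction of the classifier. \citet{molitor} and \citet{lizama} recover the maximum margin of linear models by modifying the hinge objective during training. For the square loss, constant factor approximations of the minimum norm are known for a single neuron \citep{vardi} and for one hidden layer on orthogonal data \citep{town}.

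\section{Discussion}

In the settings studied here, the hinge loss keeps a fraction of the maximum margin that depends on the depth alone. The worst case prices $\sqrt N$, $2\sqrt N$ and $N+1$ correspond to three situations. On orthogonal data, a fitted point keeps gaining output only because the upper layers grow. Under (H1), it also gains from the updates of its neighbors. On general data, updates can work against one another while the upper layers keep growing.

These constants are worst cases, approached with geometrically decaying frequencies, and a given dataset may pay much less. Under (H1), its exact price can be computed from (\ref{eq:polygon}). Theorem~\ref{thm:upper} is explicit in the initialization scale, but Theorems~\ref{thm:stop} and \ref{thm:linear} come without a rate. We have not treated finite learning rates. Finally, we removed (H2-3) only for one hidden layer, and we do not know whether the factor $2\sqrt N$ holds for deeper ReLU networks initialized at random.

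\appendix

\section{From networks to paths}\label{app:A}

Throughout this appendix, the family, the depth $N\ge2$ and the widths are fixed.

\subsection{Nearly balanced linear networks}

For a linear network, (\ref{eq:layers}) gives $\dot w=K(\Theta)g$, where
\[
K(\Theta)=\sum_{\ell=1}^N\|a_\ell\|^2H_\ell^TH_\ell,\qquad H_\ell=W_{\ell-1}\cdots W_1,\qquad H_1=I .
\]
The imbalance $\Delta(\Theta)=\max_\ell\|W_\ell W_\ell^T-W_{\ell+1}^TW_{\ell+1}\|$ is constant along the flow. If it is zero, a descending induction from the row vector $W_N$ shows that
\begin{equation}\label{eq:balanced}
W_\ell=\rho\,\nu_\ell\nu_{\ell-1}^T\qquad\text{for some $\rho\ge0$ and unit vectors $\nu_0,\dots,\nu_N$ with $\nu_N=1$.}
\end{equation}
With $\theta=\rho\nu_0$, we then have $w=F(\theta)$ and, as in \citet{arora},
\[
K(\Theta)=K_0(w):=\rho^{2N-2}\big(I+(N-1)\nu_0\nu_0^T\big)=\|\theta\|^{N-1}DF(\theta).
\]

\begin{lemma}\label{lem:balanced}
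If $\Delta(\Theta^k)\to0$ and the corresponding vectors $w^k$ are bounded, then $\Theta^k$ is bounded, its limit points have the form (\ref{eq:balanced}), and $K(\Theta^k)-K_0(w^k)\to0$.
\end{lemma}

\begin{proof}
If $\|\Theta^k\|\to\infty$ along a subsequence, a limit point of $\Theta^k/\|\Theta^k\|$ is a nonzero network with $\Delta=0$ and $w=0$. This contradicts (\ref{eq:balanced}). The other claims follow from the continuity of $\Delta$, $K$ and $K_0$.
\end{proof}

\subsection{Stability of paths}

\begin{lemma}\label{lem:stability}
Let $\delta_k\to0$. Let $w^k:[0,T_k]\to\mathbb R^d$ be absolutely continuous and uniformly bounded, and let $q_i^k(t)\in[0,p_i]$ be measurable, with associated $g^k$ and $Q^k$. Suppose that
\begin{itemize}
\item[(i)] $\|w^k(0)\|\le\delta_k$;
\item[(ii)] $\|\dot w^k-K_0(w^k)g^k\|\le\delta_kQ^k+E_k(t)$, where $E_k\ge0$ and $\int_0^{T_k}E_k\le\delta_k$;
\item[(iii)] $q_i^k=p_i$ when $x_i^Tw^k<1-\delta_k$, and $q_i^k=0$ when $x_i^Tw^k>1+\delta_k$.
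\end{itemize}
Then every limit point $\bar w$ of $w^k(T_k)$ is a value of $F(\theta)$ along some path of depth $N$. In particular $\|\bar w\|\le(N+1)\|w^*\|$, and $\bar w$ is an endpoint if $\bar w^Tx_i\ge1$ for all $i$.
\end{lemma}

\begin{proof}
We may assume that $w^k(T_k)\to\bar w\ne0$. Choose $\eta_k\to0$ such that $\delta_k/\eta_k^{2N}\to0$, and let $\theta^k=F^{-1}(w^k)$. For large $k$, there is a last time $t_k$ at which $\|\theta^k\|=\eta_k$, and $\|\theta^k\|\ge\eta_k$ on $[t_k,T_k]$. The operator norm of $DF(\theta)^{-1}$ is at most $\|\theta\|^{1-N}$. On that interval, (ii) thus gives
\[
\big\|\dot\theta^k-\|\theta^k\|^{N-1}g^k\big\|\le\delta_k\eta_k^{2-2N}\,\|\theta^k\|^{N-1}Q^k+\eta_k^{1-N}E_k .
\]
Let $A_i^k(t)=\int_{t_k}^t\|\theta^k\|^{N-1}q_i^k$. Integrating, we obtain uniformly on $[t_k,T_k]$
\[
\Big\|\theta^k-\sum_iA_i^kx_i\Big\|\le o(1)\Big(1+\sum_iA_i^k\Big).
\]
Taking the inner product with $w^*$ shows that $\sum_iA_i^k$ is bounded, since $\theta^k$ is. The right side is therefore $o(1)$.

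We now use the clock $\tau^k(t)=\int_{t_k}^t\|\theta^k\|^{N-1}\max_i(q_i^k/p_i)$, which is at most $\sum_iA_i^k/p_i$ and hence bounded. Each $A_i^k$ is a nondecreasing $p_i$-Lipschitz function of this clock, which we extend by a constant after $\tau^k(T_k)$. By the Arzel\`a--Ascoli theorem, along a subsequence $\tau^k(T_k)\to\bar\tau$ and these functions converge uniformly to limits $A_i$. Put $\theta=\sum_iA_ix_i$ and $q_i=A_i'\in[0,p_i]$. Then $\theta(0)=0$, $\theta^k(t)-\theta(\tau^k(t))\to0$ uniformly, and $F(\theta(\bar\tau))=\bar w$.

Suppose that $u_i(\theta(\tau))<1$ for some $\tau\in(0,\bar\tau)$. By (iii), for large $k$ we have $q_i^k=p_i$ at all times whose clock value lies in a fixed neighborhood of $\tau$. There $A_i^k$ has slope $p_i$, and so does $A_i$. In the same way, $A_i$ is locally constant where $u_i(\theta)>1$. Hence $\theta$ is a path on $[0,\bar\tau]$, and the last claims follow from Lemma~\ref{lem:path}.
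\end{proof}

\begin{lemma}\label{lem:linear}
Consider a sequence of hinge flows of a linear network that all stop, with $\Theta^k(0)\to0$. Their final vectors $w^k$ are bounded, and all their limit points are endpoints of paths of depth $N$.
\end{lemma}

\begin{proof}
Fix $R>(N+1)\|w^*\|$, and let $T_k$ be the first time at which the flow stops or $\|w^k\|=R$. The imbalance tends to $0$ and $\|g\|\le Q\max_i\|x_i\|$. By Lemma~\ref{lem:balanced}, the assumptions of Lemma~\ref{lem:stability} hold on $[0,T_k]$ with $E_k=0$. Hence $\|w^k(T_k)\|<R$ for large $k$. The flow has then stopped at $T_k$, so all outputs are at least $1$ and the limit points are endpoints.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stop} under (H2-3)}\label{app:A3}

The flow stops by Theorem~\ref{thm:upper}. By Lemmas~\ref{lem:modes}, \ref{lem:linear} and \ref{lem:polygon}, the final vectors of the two groups converge to $w_+$ and $w_-$. By Lemma~\ref{lem:balanced}, the final parameters are bounded. In any of their limit points, the weights across groups vanish and each group has the form (\ref{eq:balanced}), with $\rho=\|w_\pm\|^{1/N}$. Its matrices $W_2,\dots,W_N$ are nonnegative, hence so are $\nu_{N-1},\dots,\nu_1$. With the ReLUs in place, the group thus computes $(w_\pm^Tx)_+$ on all of $\mathbb R^d$, and its squared norm is $N\rho^2$. \qed

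\section{Relaxing Assumptions (H2-3)}\label{app:B}

We prove Theorem~\ref{thm:stop} for $N=2$ under (H2$'$). We may assume $\|\Theta_0\|=1$. With $\sigma_{ij}\in[0,1]$ the slope of neuron $j$ at $x_i$,
\[
\dot v_j=z_j\sum_iq_i\sigma_{ij}y_ix_i,\qquad\dot z_j=\sum_iq_iy_i(v_j^Tx_i)_+ .
\]
The quantity $z_j^2-\|v_j\|^2$ is constant, so $|z_j|$ and $\|v_j\|$ differ by at most $\eps$. Let $\mu\in(0,1]$ be the smallest cosine between two points of the same class, and $C=5(n+1)/\mu$. We say that neuron $j$ \emph{commits} at the first time $t_j$ at which $\|v_j\|=C\eps$, to the class given by the sign of $z_j(t_j)$. We describe the class $+$, the other being symmetric.

\medskip\noindent\emph{A committed neuron is almost linear.} Suppose $z_j(t_j)>0$. Let $t_-$ be the last zero of $z_j$ before $t_j$, or $0$ if there is none. In both cases $\|v_j(t_-)\|\le\eps$. Until the next zero of $z_j$,
\[
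v_j(t)=v_j(t_-)+\sum_iA_i(t)\,y_ix_i,\qquad A_i(t)=\int_{t_-}^tz_jq_i\sigma_{ij},
\]
and the $A_i$ are nondecreasing. For $k\in D_-$, (H1) gives
\begin{equation}\label{eq:wrong}
v_j^Tx_k\le\eps\|x_k\|-A_k\|x_k\|^2 .
\end{equation}
As $A_k$ grows only while $v_j^Tx_k\ge0$, we get $A_k\|x_k\|\le\eps$. Thus $v_j$ is within $(n+1)\eps$ of $\bar v=\sum_{i\in D_+}A_ix_i$. The norm of $\bar v$ is nondecreasing, so it is at least $4(n+1)\eps/\mu$ after $t_j$. Moreover $\bar v^Tx_k\ge\mu\|\bar v\|\|x_k\|$ for $k\in D_+$. After $t_j$, we therefore have $v_j^Tx_k>0$ for all $k\in D_+$, and $z_j\ge\|v_j\|-\eps\ge\eps$. In particular, $z_j$ never vanishes again.

With $g=\sum_{i\in D_+}q_ix_i$, it follows that for $t\ge t_j$
\begin{equation}\label{eq:almost}
\dot v_j=z_jg+\xi_j,\qquad\dot z_j=v_j^Tg+\zeta_j,\qquad\int_{t_j}^\infty\big(\|\xi_j\|+|\zeta_j|\big)\le2n\eps .
\end{equation}
Indeed, both $\|\xi_j\|$ and $|\zeta_j|$ are at most $\sum_{k\in D_-}\dot A_k\|x_k\|$. For $\zeta_j$, this uses (\ref{eq:wrong}) and $z_j\ge\eps$.

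\medskip\noindent\emph{The flow stops.} We have $\|\Theta(t)\|\le\eps e^{ct}$ with $c=\sum_ip_i\|x_i\|$. On any fixed time interval, all $q_i$ thus equal $p_i$ if $\eps$ is small, and
\[
\dot z_j=G(v_j),\qquad\frac{d}{dt}G(v_j)=z_j\Big\|\sum_ip_i\sigma_{ij}y_ix_i\Big\|^2 .
\]
For the first neuron in (H2$'$), both $z_j$ and $G(v_j)$ are then positive and nondecreasing. So $z_j(t)\ge t\,G(v_j(0))$, where $G(v_j(0))$ is a fixed positive multiple of $\eps$. This neuron commits to the class $+$ by a time that does not depend on $\eps$. Afterwards, whenever $f(x_k)<1$ for some $k\in D_+$, (H1) gives $\dot v_j^Tx_k\ge\eps p_k\|x_k\|^2$. The same holds for the class $-$. Hence $\|\dot\Theta\|$ is eventually bounded below while $L>0$, and $\dot L=-\|\dot\Theta\|^2$ shows that the flow stops.

\medskip\noindent\emph{The final state.} Fix $R>3\max(\|w_+^*\|,\|w_-^*\|)$, and let $T$ be the first time at which the flow stops or $\|\Theta\|^2=5R$. All estimates below are uniform on $[0,T]$. Let $\tilde\Theta_+(t)$ be the linear network formed by the neurons that eventually commit to the class $+$, each evaluated at time $\max(t,t_j)$, the other neurons being set to zero. Let $\tilde w_+=\sum_jz_jv_j$ be its vector. We check the assumptions of Lemma~\ref{lem:stability} for the family $D_+$, along any sequence $\eps\to0$.

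Condition (i) holds since $\tilde w_+(0)=O(\eps^2)$. For (ii), the imbalance of $\tilde\Theta_+$ has entries $v_j^Tv_l-z_jz_l$. Up to time $\max(t_j,t_l)$, such an entry is $O(\eps)$ because one of the two neurons is. Afterwards, the terms in $g$ cancel in its derivative, and by (\ref{eq:almost}) it changes by $O(\eps)$. So $\Delta(\tilde\Theta_+)=O(\eps)$. Again by (\ref{eq:almost}), the derivative of $\tilde w_+$ differs from $K(\tilde\Theta_+)g$ by a term whose norm has integral $O(\eps)$, and by a term $O(\eps^2)Q$ due to the neurons that have not yet committed. Lemma~\ref{lem:balanced} now gives (ii). For (iii), uncommitted neurons contribute $O(\eps^2)$ to $f(x_i)$, and for $i\in D_+$ those committed to the class $-$ contribute $O(\eps)$, by the analogue of (\ref{eq:wrong}). Thus $f(x_i)=\tilde w_+^Tx_i+O(\eps)$ on $D_+$.

Lemma~\ref{lem:stability} gives $\limsup\|\tilde w_\pm(T)\|\le3\|w_\pm^*\|<R$. By Lemma~\ref{lem:balanced},
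\[
\|\Theta(T)\|^2\le2\|\tilde w_+(T)\|+2\|\tilde w_-(T)\|+o(1)<5R
\]
for small $\eps$, so $T$ is the stopping time. By Lemmas~\ref{lem:stability} and \ref{lem:polygon}, $\tilde w_\pm(T)\to w_\pm$. The neurons that never commit vanish in the limit, and we conclude as in Appendix~\ref{app:A3}. \qed

\end{document}
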